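# Fee Competition under a Common CVaR Limit: The Cheapest Flat-Fee Equilibrium among $m$ Identical Markets Costs $\Theta(\log\log m/\log m)$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-market portfolio model of Nasini, Labbé and Brotcorne, a headquarter divides a budget among affiliates, subjects them to one conditional value at risk (CVaR) limit, and pays fees that are given in advance. We ask what the fees become when the affiliates compete for the budget. We take $m$ copies of one market with finitely many assets, types and scenarios, whose expected rates of return are below one and include a positive one. The affiliates simultaneously quote flat fees from a continuum, and the headquarter then chooses the budgets and the limit. Its cost (fees, risk charge and forgone return) is scaled so that, for large $m$, it would be $1/m$ without fees.

For fixed market data and $m\to\infty$, we prove that every mixed equilibrium has expected cost at least $(1-o(1))\ln\ln m/\ln m$. Some symmetric equilibrium has expected cost at most $(80+o(1))\ln\ln m/\ln m$, almost all of it paid in fees. By contrast, an equilibrium with no fees and cost at most $1/(m-1)$ exists if volume discounts are allowed, if a suitable limit is fixed first, or if fees lie on a sufficiently coarse grid.

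*Keywords:* Delegated portfolio management; Conditional value at risk; Management fees; Price competition; Mixed equilibria

## 1. Introduction

Hortaçsu & Syverson (2004) observed that funds tracking the same index charge very different fees, although dozens of them compete for the same savers. They trace this to search costs and to differences in service. We show that a risk limit alone can make fee competition very weak, even when the investor sees every fee and the managers are perfect substitutes.

Our setting is the model of Nasini, Labbé & Brotcorne (2022). A headquarter assigns budgets to $m$ affiliates and imposes the same CVaR limit on each. It values expected return net of fees, and it is charged for the limit that it tolerates. Those authors describe the affiliates as selecting their fees, but their formulation treats the fee functions as data. This leaves a natural question: *how fast does competition among the affiliates drive the fees down?*

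We study identical markets, where the Bertrand argument suggests that two affiliates should suffice. The common limit breaks this argument. The headquarter is charged for its largest local risk, so it keeps funding an affiliate that is slightly dearer than the others. This protection shrinks like $1/m$, and one might expect the fees to do the same. They do not.

For fixed market data and flat fees quoted from a continuum, our contributions are the following.

- In every mixed equilibrium, symmetric or not, the headquarter's expected cost is at least $(1-o(1))\ln\ln m/\ln m$ (Proposition 6).
- Some symmetric equilibrium attains this order, and almost all of its cost consists of fees (Proposition 7).
- Each of three small changes to the rules creates an equilibrium of cost at most $1/(m-1)$ (Proposition 8). One of them is to allow the decreasing fee tables of the original model.

Section 2 discusses earlier work and Section 3 defines the game. Section 4 solves the headquarter's problem. Section 5 gives the two bounds, Section 6 treats the changes of rules, and Section 7 concludes. Appendix A contains all proofs.

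## 2. Literature review

Three lines of research bear on our question.

*Delegation under risk limits.* Mulvey & Erkan (2006) use CVaR to decentralize risk management, and Cherny & Madan (2006) let desks trade risk limits. Benita et al. (2019) model financial intermediation as a bilevel program. In Leal et al. (2020), a single broker prices transactions for an investor who measures risk by CVaR. We keep the portfolio model of Nasini et al. (2022) and add a stage in which many affiliates set prices.

*Price competition with many sellers.* Allen & Hellwig (1986) and Vives (1986) show that mixed equilibria with fixed capacities approach the competitive outcome in large markets. In our game the risk limit acts as a capacity, but the buyer chooses it after seeing the prices. For two sellers, the resulting demand rule is essentially that of Shilony (1977). Babich et al. (2007) show that a buyer's wish to diversify softens competition among suppliers.

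The incentive to keep raising a price by small amounts goes back to Diamond (1971), where it comes from search costs. Gabaix et al. (2016) obtain markups of order $1/\sqrt{\ln m}$ from Gaussian noise in buyers' valuations. Our model has neither friction, and we know of no earlier convergence rate for it. The rate arises from a Poisson tail, as does the maximum load in hashing (Gonnet 1981).

*Nonlinear prices and existence.* Bernheim & Whinston (1986) and Anton & Yao (1989) study competition in quantity-dependent offers. Kremer & Nyborg (2004) show that discrete quantities and prices can restore competition in share auctions. Proposition 8 is an elementary application of these ideas. Our existence proof treats ties by the limiting method of Simon & Zame (1990).

## 3. Baseline model

All $m$ markets are copies of one market. We use the following symbols.

**Sets:**

- $\mathcal M=\{1,\dots,m\}$, the markets, each with one affiliate;
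- $\mathcal N$ and $\mathcal T$, the finite sets of assets and types of a market.

**Parameters:**

- $\alpha,\beta\in(0,1)$, the confidence level and the weight on expected return;
- $p_t>0$, the probability of type $t$;
- $\mathbf R_t$, the vector of rates of return under type $t$, with finitely many scenarios and mean $\hat{\mathbf r}_t$.

**Decision variables:**

- $d_k\in[0,1]$, the share of the return kept by affiliate $k$;
- $z_k\ge0$, its budget, with $\sum_k z_k\le1$;
- $\Theta\ge0$, the common limit.

Throughout, every $\hat r_{it}$ is below one and at least one is positive.

The affiliates quote their fees simultaneously, before learning their types. The headquarter then chooses $\mathbf z$ and $\Theta$. Finally, each affiliate selects a portfolio of largest expected return. The expected gross return of a market is therefore
$$u(z,\Theta)=\sum_{t\in\mathcal T}p_t\max\left\{\hat{\mathbf r}_t^\top\mathbf x:\ \mathbf x\ge0,\ \mathbf 1^\top\mathbf x\le z,\ \mathrm{CVaR}_\alpha(z-\mathbf R_t^\top\mathbf x)\le\Theta\right\}.$$
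Among the decisions for which these problems are feasible, the headquarter maximizes
$$\beta\sum_k(1-d_k)u(z_k,\Theta)-(1-\beta)\Theta.\tag{1}$$
For given fees, this is problem (10) of Nasini et al. (2022) with constant fee functions.

By the linear programming representation of CVaR (Rockafellar & Uryasev 2002), $u$ is concave, positively homogeneous and piecewise linear on a polyhedral cone. Feasible portfolios satisfy $z-\hat{\mathbf r}_t^\top\mathbf x\le\Theta$, and $\mathbf x=0$ is feasible when $z\le\Theta$. Hence $z/\Theta$ is bounded and $u\ge0$.

Put $r=\sum_tp_t\max_i(\hat r_{it})^+$. Then $u(z,\Theta)\le rz$, with equality when $z/\Theta$ is small. Let $w>0$ be the largest number with $u(w,1)=rw$. We rescale by setting
$$\kappa=\frac{1-\beta}{\beta w},\qquad b=\frac r\kappa,\qquad f_k=b\,d_k,\qquad \theta=w\Theta,\qquad y_k=\frac{u(z_k,\Theta)}r.$$
We call $f_k\in[0,b]$ the *fee* and $y_k$ the *volume* of affiliate $k$. By piecewise linearity, there is a constant $a\in(0,b]$ such that
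$$y_k=z_k\ \text{ if } z_k\le\theta,\qquad 0\le y_k\le z_k-\frac ab(z_k-\theta)^+\ \text{ always}.\tag{2}$$

In units of $\kappa$, affiliate $k$ earns $f_ky_k$. The payoff (1) equals $\beta(r-\kappa C)$, where
$$C=\sum_kf_ky_k+\theta+b\Big(1-\sum_ky_k\Big)$$
is the headquarter's *cost*. Its three terms are the fees, the risk charge and the forgone return.

Let $c(\mathbf f)$ be the minimum cost. It is at most $b$, since the headquarter may invest nothing. It is concave, continuous and nondecreasing, and every optimal volume vector is a supergradient of $c$.

An *equilibrium* consists of independent, possibly random fees and a measurable, possibly randomized rule that selects an optimal decision for every fee vector. Almost every fee quoted by an affiliate must be a best reply to that rule and to the other affiliates' strategies.

## 4. Best replies and pure equilibria

For a fee vector, define
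$$N(s)=\#\{k:f_k\le s\},\qquad \Phi(s)=\sum_k(s-f_k)^+=\int_0^sN(x)\,dx.$$
The *hurdle* $\mu$ is the unique solution of $\Phi(\mu)=1$. If $n_-$ fees lie strictly below $\mu$, then $\mu\ge1/n_-$.

**Proposition 1 (Hurdle rule).** *We always have $c(\mathbf f)\ge\min\{\mu,a\}$. If $\mu<a$, then $c(\mathbf f)=\mu$ and every optimal decision satisfies*
$$\sum_kz_k=1,\qquad y_k=z_k\le\theta,\qquad z_k=\theta\ \text{ if } f_k<\mu,\qquad z_k=0\ \text{ if } f_k>\mu.$$
*In that case, $1/N(\mu)\le\theta\le1/n_-\le\mu$.*

The proof of Proposition 1 is in Appendix A.

Thus the affiliates below the hurdle receive equal budgets. Without fees, the cost is $1/m$ once $m>1/a$. Below the hurdle, a discount pays only if it pushes a rival out.

**Proposition 2 (Unilateral changes).** *Let $\mu<a$ and let $(\mathbf z,\theta)$ be optimal. Suppose that affiliate $k$ changes its fee to $x$, and let $z_k'$ be its budget in any new optimal decision.*

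*(i) If $x<f_k$, then $z'_k\ge z_k$. If also $x<\mu$, then $z'_k-z_k\ge(\theta-z_k)/2$.*

*(ii) If $x=f_k+h<\mu$, where $h>0$ and $\mu+h\theta<a$, then $z'_k\ge1/N(\mu+h\theta)$.*

*In both cases the new hurdle is below $a$.*

The proof of Proposition 2 is in Appendix A.

**Proposition 3 (First properties).** *Every equilibrium with deterministic fees has cost at least $a$. Every equilibrium satisfies $\mathbb E[C]\le1+b(1+\ln m)/m$.*

The proof of Proposition 3 is in Appendix A.

A vanishing cost therefore requires random fees.

## 5. Equilibrium bounds

From now on, the market data, $\alpha$ and $\beta$ are fixed and $m$ is sufficiently large. Asymptotic terms are uniform over the strategy profiles considered. Put
$$\ell=\ln m,\qquad \rho=\frac{\ln\ell}{\ell},\qquad K=\lceil300\,\ell\rceil,\qquad K_0=(\ln\ell)^5.$$
For independent random fees, let $\nu(s)=\mathbb E[N(s)]$. For $0<v\le m$, let $Q(v)=\min\{s:\nu(s)\ge v\}$. This is the level at which the expected number of quotes reaches $v$.

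### 5.1. Two opposing estimates

The existence proof needs a slightly weaker notion than equilibrium. A *semi-equilibrium* consists of independent fees and an optimal rule for the headquarter, subject to two conditions:

- for almost every fee that an affiliate quotes, no lower fee earns more;
- the expected number of affiliates whose quote is not a best reply is at most one.

Every equilibrium is a semi-equilibrium. Write $\Pi\le b$ for the affiliates' total expected income.

**Proposition 4 (Undercutting).** *Every semi-equilibrium has the following properties.*

*(i) For $x>0$, we have $\mathbb E[(m\theta-1)\mathbf 1\{x<\mu<a\}]\le2\Pi/x$.*

*(ii) If $s\le\min\{Q(K),a\}$ and $1/m\le\eta\le\min\{s,1/(2K)\}$, then*
$$\mathbb P\big(\Phi(s)\ge1-s+\eta\big)=O\Big(\frac K{\eta m}\Big).$$

The proof of Proposition 4 is in Appendix A.

Part (ii) says that one more deep discount is rarely enough to exclude almost everybody. The next result points the other way. If fees are low, the cheapest quotes must occasionally come close to excluding all the others. Otherwise some affiliates would raise their fees.

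**Proposition 5 (Threat of exclusion).** *Fix $A>0$. For large $m$, every semi-equilibrium with $Q(K)\le A\rho$ satisfies $\mathbb E[\theta]=O((\ln\ell)/m)$ and*
$$\mathbb P\big(\Phi(Q(K_0))\ge1-\eta\big)\ge\frac{\eta}{4Km}\qquad\text{for all }\eta\in[1/m,1].$$

The proof of Proposition 5 is in Appendix A.

The difficulty is that raising a fee has a second drawback: it admits rivals, who dilute the budget. The proof cancels this loss against what those same rivals would gain by undercutting.

### 5.2. The cost of the cheapest equilibrium

**Proposition 6 (Lower bound).** *Fix $\varepsilon\in(0,1)$. In every equilibrium,*
$$\mathbb P\big(C\le(1-\varepsilon)\rho\big)=O(\ell^2/m).$$

The proof of Proposition 6 is in Appendix A.

**Proposition 7 (Upper bound).** *For all large $m$, there is an equilibrium with identically distributed fees in which $\mathbb E[C]\le(80+o(1))\rho$ and $\Pi=\mathbb E[C]-O((\ln\ell)/m)$.*

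The proof of Proposition 7 is in Appendix A.

Together, the two propositions answer our question.

**Corollary 1.** *Let $C_m^*$ be the infimum of $\mathbb E[C]$ over the equilibria of the flat-fee game with $m$ identical markets. Then*
$$(1-o(1))\frac{\ln\ln m}{\ln m}\le C^*_m\le(80+o(1))\frac{\ln\ln m}{\ln m}.$$

Informally, suppose that most fees are near $f$. Excluding those affiliates takes about $1/f$ simultaneous deep discounts. Only a few affiliates discount on average, so this event has probability roughly $f^{1/f}$. To deter fee increases, that probability must be roughly $1/m$, which gives $f\approx\rho$.

The upper bound cannot hold for all equilibria of all markets. Suppose that $\beta u(z,\Theta)<(1-\beta)\Theta$ whenever $\Theta>0$, so that no market is worth funding alone. It is then an equilibrium for every affiliate to quote $d_k=1$ and for the headquarter to invest nothing.

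## 6. Restoring competition

The lower bound depends on the fees being flat, quoted before the limit, and finely adjustable.

**Proposition 8 (Changes of rules).** *Let $m\ge2$ and $1/(m-1)<a$. Each of the following variants has a pure equilibrium in which no fees are paid and the cost is at most $1/(m-1)$.*

*(i) Affiliates may quote any nonincreasing, right-continuous step function of their budget.*

*(ii) The limit is fixed at $\theta=1/(m-1)$ before the fees are quoted.*

*(iii) The fees $f_k$ must be multiples of a number larger than $1/(m-1)$.*

*In (i), the equilibrium tables have two steps.*

The proof of Proposition 8 is in Appendix A.

In these variants, about $1/\varepsilon$ affiliates suffice for an equilibrium of cost at most $\varepsilon$. In the original game, Corollary 1 requires $\ln m\ge(1-o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$ as $\varepsilon\to0$. Volume discounts, which complicate the headquarter's optimization problem, can thus be of great value to it once fees are strategic.

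## 7. Conclusions

We made the fees in the multi-market CVaR model the outcome of competition. For identical markets, there are two findings.

- With continuous flat fees quoted before the limit, the cheapest equilibrium has cost of order $\ln\ln m/\ln m$.
- A volume threshold, an early limit or a coarse fee grid permits cost of order $1/m$.

The bounds are asymptotic and give no numerical prediction for a few dozen markets. We leave three problems open:

- closing the gap between the constants $1$ and $80$;
- deciding whether all equilibria have vanishing cost when a single market is worth funding;
- treating unequal markets, where fees also distort the selection of markets.

## Appendix A: Proofs

### Proof of Proposition 1

Let $\mu_0=\min\{\mu,a\}$. By (2), $y_k\le\min\{z_k,\theta\}+(1-a/b)(z_k-\theta)^+$. Hence
$$\begin{aligned}(b-f_k)y_k&\le(b-\mu_0)z_k+(\mu_0-f_k)\min\{z_k,\theta\}-(a-\mu_0)(z_k-\theta)^+\\&\le(b-\mu_0)z_k+(\mu_0-f_k)^+\theta.\end{aligned}$$
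Summing over $k$, and using $\sum_kz_k\le1$ and $\Phi(\mu_0)\le1$, gives $C\ge\mu_0$.

If $\mu<a$, an equal split among the $n_-$ affiliates below $\mu$, with $\theta=1/n_-$, costs exactly $\mu$. Every optimal decision must then make all the above inequalities tight. This gives the stated conditions. They imply $n_-\theta\le1\le N(\mu)\theta$. ∎

### Proof of Proposition 2

Primes refer to the new fee vector.

(i) We have $\mu'\le\mu<a$. Optimal volumes are supergradients of a concave function, so $z_k'\ge z_k$.

For the second claim we may assume $z_k<\theta$, so that $f_k\ge\mu>x$. Then $\Phi'(x)=\Phi(x)<1<\Phi'(\mu)$, which gives $x<\mu'<\mu$. By Proposition 1, $z_k'=\theta'\ge1/(n_-+1)$. Since $z_k\le1-n_-\theta$,
$$z'_k-z_k\ge\frac{1-(n_-+1)z_k}{n_-+1}\ge\frac{n_-}{n_-+1}(\theta-z_k)\ge\frac{\theta-z_k}2.$$

(ii) The old decision now costs $\mu+h\theta<a$. Proposition 1 gives $\mu'\le\mu+h\theta$. Also $\mu'\ge\mu>x$. Thus $z'_k=\theta'\ge1/N'(\mu')\ge1/N(\mu+h\theta)$. ∎

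### Proof of Proposition 3

Suppose that the fees are deterministic and $\mu<a$. If $z_k<\theta$ with positive probability, then $f_k\ge\mu$ and affiliate $k$ earns $\mu\,\mathbb E[z_k]$. By Proposition 2(i), it earns more just below $\mu$. So all budgets equal $1/m$. By Proposition 2(ii), the cheapest affiliate can now raise its fee slightly without losing budget, a contradiction. Hence $\mu\ge a$, and $C\ge a$.

In any equilibrium, some affiliate $k$ earns at most $b/m$. Its expected volume at fee $x$ is therefore at most $\min\{1,b/(mx)\}$. This volume is a supergradient of $\bar c(x)=\mathbb E[c(x,\mathbf f_{-k})]$. Choosing $z_k=\theta=1$ shows that $\bar c(0)\le1$. Thus
$$\mathbb E[C]\le\bar c(b)\le1+\int_0^b\min\{1,b/(mx)\}\,dx=1+\frac{b(1+\ln m)}m.\qquad∎$$

### Ranks

The remaining proofs use a ranking that breaks ties at random. Take independent uniform variables $V_k$ on $[0,1]$, independent of the fees, and put
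$$\xi_k=(1-V_k)\,\nu(f_k-)+V_k\,\nu(f_k),\qquad M(v)=\#\{k:\xi_k\le v\}.$$
The fee of a uniformly chosen affiliate has distribution function $\nu/m$. By the distributional transform (Rüschendorf 2009), its rank is uniform on $[0,m]$, and $Q$ recovers the fee from the rank almost surely.

So $\mathbb E[M(v)]=v$ for $0\le v\le m$. Almost surely the ranks are distinct, $f_k=Q(\xi_k)$, and
$$\#\{k:f_k<Q(v)\}\le M(v)\le N(Q(v)),\qquad N(s)=M(\nu(s)).$$

Let $\mathcal G$ be the event that $v/2\le M(v)\le2v$ for all $v\in[K,m]$. Chernoff's bound gives $\mathbb P(|M(v)-v|>v/3)\le2e^{-v/27}$. A union bound over the integers in $[K,m]$, followed by rounding, yields $\mathbb P(\mathcal G^c)\le m^{-10}$.

On $\mathcal G$ we have $M(v)\le2(v+K)$ for all $v\ge0$, and at most $2K$ fees lie strictly below $Q(K)$.

### Proof of Proposition 4

Consider, for each affiliate separately, the deviation from $f_k$ to $\min\{f_k,x\}$. None is profitable, so the $m$ expected incomes after deviation sum to at most $\Pi$.

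(i) On $\{x<\mu<a\}$, an affiliate with $z_k<\theta$ has $f_k>x$. By Proposition 2(i), it earns at least $x(\theta-z_k)/2$ after deviating. These amounts sum to $x(m\theta-1)/2$.

(ii) Take $x=\eta/2$ and work on $\mathcal G\cap\{\Phi(s)\ge1-s+\eta\}$. At least $m-2K$ affiliates have $f_k\ge s$. If one of them moves to $x$, then $\Phi'(s)>1$, so $\mu'<s\le a$. At most $2K+1$ fees then lie at or below $\mu'$. Hence $\mu'\ge\theta'\ge1/(2K+1)>x$, and the deviator receives $\theta'$. It follows that
$$\frac{(m-2K)\,\eta}{2(2K+1)}\;\mathbb P\big(\mathcal G\cap\{\Phi(s)\ge1-s+\eta\}\big)\le b.\qquad∎$$

### Proof of Proposition 5

*Step 1: the scale of the hurdle.* Define
$$\bar\mu=\min_{K\le v\le m}\big(Q(v)+2/v\big),\qquad B=8+2K\bar\mu.$$
The minimum exists because $Q$ is lower semicontinuous. By assumption, $\bar\mu=O(\rho)$ and $B=O(\ln\ell)$. We may therefore assume $2\bar\mu<\min\{a,1/2\}$ and $2B^2\le K$.

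We claim that
$$\bar\mu/B\le\mu\le\bar\mu\quad\text{on }\mathcal G.\tag{3}$$
The upper bound follows from $\Phi(Q(v)+2/v)\ge2M(v)/v\ge1$. For the lower bound, take $v=K+4/\bar\mu$, so that $1/(2v)=\bar\mu/B$. If $v\ge m$, use $\mu\ge1/m$. Otherwise $Q(v)\ge\bar\mu-2/v\ge\bar\mu/2$. Then either $\mu>\bar\mu/2$, or $n_-\le M(v)\le2v$ and $\mu\ge1/(2v)$. This proves (3).

Since $\bar\mu\ge2/m$, we have $\Pi\le\bar\mu+bm^{-10}\le2\bar\mu$. Proposition 4(i) with $x=\bar\mu/(2B)$ gives
$$\mathbb E[\theta\,\mathbf 1_{\mathcal G}]\le9B/m.\tag{4}$$
As $\theta\le C\le b$ always, the first assertion follows.

*Step 2: a weighted sum of deviations.* Fix $v\in[K_0,m]$ and $\gamma\in[m^{-2},1]$. Put $h=\gamma/v$ and $s=Q(v)+h$. Steps 2 to 4 prove that
$$\mathbb P(\mu\le s)\ge\gamma/m.\tag{5}$$
By (3), we may assume $s<\bar\mu$. In particular, $h<\bar\mu$.

Let $\mathcal U$ be the set of affiliates with $\xi_k\le v$ whose quote is a best reply. Then $\mathbb E|\mathcal U|\ge v-1$. For $k\in\mathcal U$, let $\Delta_k^+$ be the change in its income when it alone raises its fee by $h$.

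For every $j$, put $\omega_j=B/\max\{\xi_j,K\}$. Let $\Delta_j^-$ be the change in its income when it alone lowers its fee to $f_j'=(f_j-h\omega_j)^+$, and let $z_j'$ be its new budget. Define
$$W=\sum_{k\in\mathcal U}\Delta_k^++8B(v+K)\sum_j\omega_j\Delta_j^-.$$
Each deviation and its weight depend only on the deviator's own fee and rank. The semi-equilibrium conditions therefore give $\mathbb E[W]\le0$.

On $\mathcal G$, Proposition 2(i) gives
$$\Delta_j^-\ge g_j-h\omega_j\theta,\qquad\text{where } g_j=f'_j(z'_j-z_j)\ge0.$$
Grouping the ranks into $[0,K],(K,2K],(2K,4K],\dots$ shows that $\sum_j\omega_j^2\le10B^2/K$ on $\mathcal G$. Hence, on $\mathcal G$,
$$W\ge\sum_{k\in\mathcal U}\Delta_k^++8B(v+K)\sum_j\omega_jg_j-\Gamma\theta,\qquad \Gamma=\frac{80B^3(v+K)h}K.\tag{6}$$

*Step 3: cancelling the dilution.* Work on $\mathcal G\cap\{\mu>s\}$. Put $n^*=N(\mu+h\theta)$. Let $\mathcal J$ consist of the $\min\{n^*,\lceil2/\theta\rceil\}$ affiliates of lowest rank, and let $D=\sum_{j\in\mathcal J}(\theta-z_j)$. Then
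$$D\ge|\mathcal J|\theta-1\ge\min\{n^*\theta-1,\,1\}.$$
Since $n^*\theta\ge1$, this implies $\theta-1/n^*\le\theta D$.

Every $k\in\mathcal U$ has $f_k+h\le s<\mu$. Proposition 2(ii) gives
$$\Delta_k^+\ge\frac{f_k+h}{n^*}-f_k\theta\ge\frac hm-\bar\mu\theta D.$$
As $|\mathcal U|\le2(v+K)$,
$$\sum_{k\in\mathcal U}\Delta_k^+\ge\frac{|\mathcal U|h}m-2(v+K)\bar\mu\theta D.\tag{7}$$

Next, every $j\in\mathcal J$ has $\omega_j>\theta$. If $\xi_j<K$, this holds because $\theta\le\bar\mu<B/K$. Otherwise $\xi_j/2\le M(\xi_j)\le|\mathcal J|\le3/\theta$, so $\theta\le6/\xi_j<\omega_j$.

If $j\in\mathcal J$ and $z_j<\theta$, then $\mu\le f_j\le\mu+h\theta$. Its new fee therefore satisfies
$$\mu>f_j'\ge\frac{\bar\mu}B-\frac{\bar\mu B}K\ge\frac{\bar\mu}{2B}.$$
Proposition 2(i) gives $g_j\ge\bar\mu(\theta-z_j)/(4B)$. Summing over $\mathcal J$,
$$8B(v+K)\sum_j\omega_jg_j\ge2(v+K)\bar\mu\theta D.$$
This cancels the last term of (7). By (6), $W\ge|\mathcal U|h/m-\Gamma\theta$.

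*Step 4: taking expectations.* On $\mathcal G\cap\{\mu\le s\}$, the members of $\mathcal U$ lose at most their total income, which is at most $\bar\mu$. So there
$$W\ge|\mathcal U|h/m-2\bar\mu-\Gamma\theta.$$
Off $\mathcal G$, all weights in $W$ are $O(m)$ and total income is at most $b$, so $W\ge|\mathcal U|h/m-O(m)$. Using (4),
$$0\ge\mathbb E[W]\ge\frac{(v-1)h}m-2\bar\mu\,\mathbb P(\mu\le s)-\frac{9B\Gamma}m-O(m^{-9}).$$
Here $(v-1)h=(1-o(1))\gamma$. Also $9B\Gamma=720B^4(1/K+1/v)\gamma=o(\gamma)$, because $v\ge(\ln\ell)^5$. Since $2\bar\mu<1/2$, inequality (5) follows.

*Step 5: choosing $v$.* Put $q=Q(K_0)$ and $\gamma=\eta/(3K)$. Choose $v\in[K_0,m]$ to minimize $s=Q(v)+\gamma/v$. Then $q<s\le q+\gamma$.

For $q\le x<s$, we have $\nu(x)\ge K_0$ and $Q(\nu(x))\le x$. Minimality gives $s\le x+\gamma/\nu(x)$. Thus $\nu(x)\le\min\{m,\gamma/(s-x)\}$, and $\int_q^s\nu\le\gamma(1+\ell)$. On $\mathcal G$,
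$$\Phi(s)-\Phi(q)\le\int_q^s2(\nu(x)+K)\,dx\le2\gamma(1+\ell)+2K\gamma\le\eta.$$
The event $\mu\le s$ is the event $\Phi(s)\ge1$. By (5),
$$\mathbb P\big(\Phi(q)\ge1-\eta\big)\ge\frac\gamma m-m^{-10}\ge\frac\eta{4Km}.\qquad∎$$

### Proof of Proposition 6

Suppose that $Q(K)<(1-\varepsilon)\rho$, and put $q=Q(K_0)$. Proposition 5 gives
$$\mathbb P\big(\Phi(q)\ge1-\varepsilon/2\big)\ge m^{-1-o(1)}.$$
But $\Phi(q)\le qM(K_0)$, so this event requires $M(K_0)\ge J$, where $J=\lceil(1+\varepsilon/2)/\rho\rceil$. The variable $M(K_0)$ is a sum of independent indicators with mean $K_0$. Hence
$$\mathbb P(M(K_0)\ge J)\le\frac{K_0^J}{J!}\le\Big(\frac{eK_0}J\Big)^J=m^{-1-\varepsilon/2+o(1)}.$$
This is a contradiction for large $m$. So $Q(K)\ge(1-\varepsilon)\rho$.

Apply Proposition 4(ii) with $s=(1-\varepsilon)\rho$ and $\eta=1/(2K)$. It gives $\mathbb P(\mu\le s)=\mathbb P(\Phi(s)\ge1)=O(K^2/m)$. Finally, $C\ge\min\{\mu,a\}$. ∎

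### Proof of Proposition 7

Put
$$J_0=\Big\lfloor\frac1{80\rho}\Big\rfloor,\qquad \zeta=\frac1{J_0+1/2}=(80+o(1))\rho.$$
We force each affiliate to quote at most $\zeta$ with probability $1/m$. We then show that this constraint does not bind.

*Step 1: there is a semi-equilibrium with identically distributed fees and $\nu(\zeta)\ge1$, which is an equilibrium if $\nu(\zeta)>1$.*

Restrict the fees to the grid $\{0,b/n,\dots,b\}$. Fix an optimal rule for the headquarter, made symmetric by relabelling the affiliates at random. Kakutani's theorem gives distributions $\sigma_n^0,\sigma_n^1$ with the following property. Against rivals who draw independently from
$$\frac1m\sigma_n^0+\Big(1-\frac1m\Big)\sigma_n^1,$$
the distribution $\sigma_n^1$ is carried by the best grid fees, and $\sigma_n^0$ by the best grid fees in $[0,\zeta]$. Let $U_n^1\ge U_n^0$ be the corresponding incomes. Label each affiliate by the component from which it draws.

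Along a subsequence, the joint law of labels, fees and decision converges weakly, since it lives on a compact set. In the limit, the label–fee pairs are independent and identically distributed, with components $\sigma^0$ and $\sigma^1$, and $\sigma^0$ is carried by $[0,\zeta]$. By continuity, the decision is almost surely optimal, and the expected income given label $i$ is $U^i=\lim U_n^i$. Let the headquarter use the conditional law of the decision given the fees. On the exceptional null set, let it use any measurable optimal selection.

Let $\bar c(x)=\mathbb E[c(x,\mathbf f_{-k})]$ in the limit, and define $\bar c_n$ likewise on the grid. Put $\pi(x)=x\,\bar c'_-(x)$, using the left derivative, and $\pi(0)=0$. Since volumes are supergradients, quoting $x$ earns at most $\pi(x)$.

For $0<x'<x$ and grid points $x'_n\to x'$, the supergradient inequality gives
$$\bar c_n(x)-\bar c_n(x_n')\le\frac{U_n^1}{x_n'}(x-x_n').$$
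Letting $n\to\infty$ and then $x'\uparrow x$ yields $\pi(x)\le U^1$. In the same way, $\pi\le U^0$ on $[0,\zeta]$.

The realized income of affiliate $k$ is at most $f_k\,\partial_k^-c(\mathbf f)$. Given label $i$, this bound has mean $\int\pi\,d\sigma^i\le U^i$, while the income has mean $U^i$. So equality holds throughout. Almost every quote $x$ earns $\pi(x)$, and $\pi=U^i$ holds $\sigma^i$-almost everywhere.

The profile is therefore a semi-equilibrium with $\nu(\zeta)\ge1$. If $\nu(\zeta)>1$, then $\sigma^1([0,\zeta])>0$. This forces $U^0=U^1$, so the profile is an equilibrium.

*Step 2: $Q(K)<2\zeta$.* Otherwise Proposition 4(ii) gives $\mathbb P(\Phi(2\zeta)\ge1)=O(K^2/m)$. Form $J=J_0+1$ disjoint groups of $\lfloor m/J\rfloor$ affiliates. Each group contains a fee of at most $\zeta$ with probability at least $1/(4J)$. If all groups do, then $\Phi(2\zeta)\ge J\zeta>1$. This has probability at least $(4J)^{-J}=m^{-1/80+o(1)}$, a contradiction.

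*Step 3: $Q(K)\le\zeta$.* Suppose that $q=Q(K)>\zeta$. Put
$$\eta=\ell^{-3},\qquad Y_k=(q-f_k)^+,\qquad S=\sum_kY_k=\Phi(q),\qquad \tilde S=S-Y_1.$$
Proposition 5 applies by Step 2, and $S\ge\Phi(Q(K_0))$. Together with Proposition 4(ii), it gives
$$\mathbb P(S\ge1-\eta)=\Omega(\ell^{-4}/m),\tag{8}$$
$$\mathbb P(S\ge1-q+\eta)=O(\ell^{4}/m).\tag{9}$$
On $\mathcal G$, at most $2K$ of the $Y_k$ are positive. Let $\lambda=m\,\mathbb P(Y_1\ge2\eta)$. We contradict (8) in two cases.

*Case 1: $\lambda\le\ell^{-9}$.* Since $\nu(\zeta)\ge1>\lambda$, we have $q-\zeta<2\eta$. We claim that, on $\mathcal G\cap\{S\ge1-\eta\}$, some $k$ satisfies
$$Y_k\ge2\eta\quad\text{and}\quad S-Y_k\ge1-q+\eta.$$

This is clear if some $Y_k$ lies in $[2\eta,q-2\eta]$. Otherwise every positive $Y_k$ is within $2\eta$ of either $0$ or $\zeta$. Then $S$ is within $4K\eta=o(\zeta)$ of an integer multiple of $\zeta$. Because $1=(J_0+1/2)\zeta$, the inequality $S\ge1-\eta$ forces $S\ge1+\zeta/2-o(\zeta)\ge1+\eta$. Any $k$ with $Y_k>q-2\eta$ now proves the claim.

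By independence, a union bound and (9),
$$\mathbb P(S\ge1-\eta)\le\lambda\,\mathbb P(\tilde S\ge1-q+\eta)+m^{-10}=O(\ell^{-5}/m).$$
This contradicts (8).

*Case 2: $\lambda>\ell^{-9}$.* Put $p=\mathbb P(\tilde S\ge1-q-\eta)$. Count the indices $k$ with $Y_k\ge2\eta$ and $S-Y_k\ge1-q-\eta$. This count has mean $\lambda p$. It vanishes unless $S\ge1-q+\eta$, and it is at most $2K$ on $\mathcal G$. By (9), $\lambda p=O(\ell^5/m)$. Hence
$$p=O(\ell^{14}/m).\tag{10}$$

Let $H=\lceil4/q\rceil\le\ell$ and $\delta=(1-\eta)/(H+1)\le q/4$. Cover the affiliates by $H+1$ groups of size $\lfloor m/H\rfloor$, the first $H$ of which are disjoint. Let $g$ be the probability that the $Y_k$ in one group sum to at least $\delta$.

Since $H\delta=1-\eta-\delta\ge1-q+\eta$, estimate (9) gives $g^H=O(\ell^4/m)$. As $1/H\ge(20-o(1))\rho$,
$$g\le\ell^{-20+o(1)}.\tag{11}$$
Also $g\ge1-\exp(-\lfloor m/H\rfloor\,\mathbb P(Y_1\ge\delta))$, so $m\,\mathbb P(Y_1\ge\delta)\le4Hg$.

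We split the event $S\ge1-\eta$ into two parts.

- If some $Y_k\ge\delta$, the other affiliates contribute at least $1-q-\eta$. This part has probability at most $4Hgp$.
- If all $Y_k<\delta$, some group still has total at least $\delta$. For a fixed group, reveal its members in a fixed order until the running total reaches $\delta$. The total is then below $2\delta\le q$. The unrevealed affiliates must contribute at least $1-q-\eta$. Given what was revealed, their values are independent copies of $Y_1$, and there are at most $m-1$ of them. Summing over the groups, this part has probability at most $(H+1)gp$.

By (10) and (11), $\mathbb P(S\ge1-\eta)\le6Hgp\le\ell^{-5+o(1)}/m$. This again contradicts (8).

*Step 4: conclusion.* Step 3 gives $\nu(\zeta)\ge K>1$, so the profile is an equilibrium. By (3), on $\mathcal G$ we have $C=\mu\le\zeta+2/K$. Hence
$$\mathbb E[C]\le\zeta+2/K+bm^{-10}=(80+o(1))\rho.$$
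On $\mathcal G$, the cost is the total fee income plus $\theta$. The bound on $\mathbb E[\theta]$ in Proposition 5 therefore gives $\Pi=\mathbb E[C]-O((\ln\ell)/m)$. ∎

### Proof of Proposition 8

(i) Let every affiliate quote the share $1$ for budgets below $1/(m-1)$, and the share $0$ from that budget on. The headquarter can reach cost $1/(m-1)$ by splitting the budget equally among any $m-1$ affiliates. It can still do so after one affiliate $k$ deviates.

Consider any decision with $z_k>0$, whatever table $k$ quotes. At most $m-2$ rivals reach the threshold. So at most $m-1$ markets, including $k$, yield anything to the headquarter.

The cost of this decision is the income of $k$ plus the cost of the same decision under flat fees, equal to $0$ in those markets and to $b$ elsewhere. By Proposition 1, the latter cost is at least $1/(m-1)$. Thus an equal split among $m-1$ affiliates is optimal when nobody deviates, and no optimal decision gives a deviator positive income.

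(ii) Let all fees be zero. Every decision costs at least $\theta=1/(m-1)$ plus the fees paid. After a deviation, the other $m-1$ affiliates still offer cost $\theta$. The deviator therefore earns nothing.

(iii) Let all fees be zero, so that the cost is $1/m$. After a deviation, the hurdle is $1/(m-1)$, which is below the deviator's fee. By Proposition 1, the deviator receives no budget. ∎
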